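\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\def\E{\mathbb{E}} \def\R{\mathbb{R}} \def\W{\mathcal{W}} \def\A{\mathcal{A}}
\def\w{\mathbf{w}} \def\q{\mathbf{q}} \def\p{\mathbf{p}} \def\ub{\mathbf{u}}
\def\x{\mathbf{x}} \def\vb{\mathbf{v}} \def\g{\mathbf{g}} \def\z{\mathbf{z}}
\def\h{\mathbf{h}} \def\rb{\mathbf{r}} \def\lb{\bm{\ell}} \def\one{\mathbf{1}}
\def\Xb{\mathbf{X}} \def\Sv{\mathbf{S}} \def\Nb{\mathbf{N}}
\def\Fb{\mathbf{F}} \def\Lb{\mathbf{L}} \def\wb{\bar{\w}}

\title{A Single-Potential Proof for Decentralized\\ Group Distributionally Robust Optimization}
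\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit group distributionally robust optimization (GDRO) on a network, in which every worker must end up with a model whose largest local risk is nearly minimal. \citet{bai26} recently proved such guarantees for a semi-decentralized (SemiDec) and a fully decentralized (Dec) algorithm. Their analysis splits each worker's error into regrets and discrepancies, once for each setting, and then invokes two regret bounds and martingale concentration. We prove both theorems by one short argument that needs none of these steps. A single potential bounds the risk of every worker's output on every distribution, and its expected increase per round is at most the optimal value plus small errors. The only lemma is the smoothness of a regularized maximum, which we also prove. For the same algorithms, step sizes and assumptions, we obtain smaller constants and control all workers simultaneously. With accelerated or compressed gossip, the expected error of the worst worker is $O(\sqrt{(\log m)/T})$ for $m$ workers and $T$ updates.
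\end{abstract}

\section{Introduction}
In decentralized learning, $m$ workers train a model by exchanging messages with their neighbors. Worker $j$ samples from its own distribution $\mathcal P_j$ and has risk $R_j(\w)=\E_{\z\sim\mathcal P_j}[\ell(\w;\z)]$. When the distributions differ, a small average risk can hide a large risk at some worker \citep{mohri19}. Group distributionally robust optimization (GDRO) \citep{sagawa20} therefore asks for
\begin{equation}\label{eq:gdro}
R^*=\min_{\w\in\W}\max_{j\in[m]}R_j(\w)=\min_{\w\in\W}\max_{\q\in\Delta_m}\sum_{j=1}^m q_jR_j(\w),
\end{equation}
where $\Delta_m$ is the probability simplex.

\citet{bai26} solve the convex case of (\ref{eq:gdro}) in two settings. In the \emph{semi-decentralized} (SemiDec) setting a server keeps the weights $\q$, and in the \emph{fully decentralized} (Dec) setting every worker keeps its own copy. Their main results, Theorems~1 and~2, bound the error of each local model in terms of the consensus errors. The proofs begin by charging a fixed worker a primal and a dual regret. These regrets concern losses that the algorithm never observes, so they must be converted into shared regrets and discrepancy terms, and Dec needs a further conversion. Sampling noise is handled separately, by a tail bound that is then integrated.

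In this paper, we show that no worker needs to be charged a regret. We apply a smoothed maximum to three running sums over the whole network: the weighted gradients, the observed losses and the sampling noise. When the three values are added, the current risks cancel from the expected increment, by the tangent inequality for convex functions. Individual outputs enter only at the end. Our contributions are the following.
\begin{itemize}
\item We give one self-contained proof of both main theorems of \citet{bai26}. It consists of an elementary lemma and a one-round estimate for the potential (Appendix~\ref{app:main}).
\item The proof gives stronger statements. The maximum over workers moves inside the expectation, and each term of our bounds is at most its earlier counterpart. If the dual consensus error is bounded almost surely, its coefficient drops from order $m^2$ to order $m$.
\item We recover the four instantiations with accelerated gossip (AG) and Choco-gossip (CG), with smaller constants and no extra communication.
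\end{itemize}

\section{Related Work}
\textbf{Decentralized minimax optimization.}
Convex--concave problems on networks have been treated with subgradient methods \citep{mateos15} and mirror-prox \citep{rogozin21}. \citet{luo26} find stationary points of a maximum of smooth nonconvex local functions. For minimization, \citet{duchi12} compare local dual-averaging iterates with a virtual iterate computed from exact sums. We use this comparison too.

\textbf{Group distributionally robust optimization.}
Centralized GDRO is commonly analyzed as a game between two online learners \citep{soma22,zhang23}. The decentralized methods of \citet{issaid22} and \citet{zecchin23} regularize the weights. The closest work is \citet{bai26}, whose proofs are the only ones we know for the theorems considered here. Both algorithms are theirs, and our vectors $\ub_t$, $\p_t$ and $\hat\q_t$ are their virtual iterates and proxy weights.

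\textbf{Potential-based analysis.}
Our ingredients are classical. Smoothness of a regularized maximum underlies dual averaging \citep{nesterov09} and a standard proof of the regret bound for follow-the-regularized-leader (FTRL) \citep{abernethy14}. A potential whose first-order change vanishes by the structure of a game appears in \citet{gk95}. Feeding the noise to an auxiliary learner that exists only in the analysis is a device of \citet{nemirovski09}. What we add is a combination of these ideas that makes the per-worker decompositions unnecessary.

\section{Preliminaries}\label{sec:prelim}
We work in the setting of \citet{bai26}, with $m\ge2$ and $D,G>0$. The regularizer $\nu_w:\W\to\R$ is closed and $1$-strongly convex for $\|\cdot\|_2$, and $\nu_q(\q)=\ln m+\sum_jq_j\ln q_j$. Additive constants do not affect the algorithms, so both regularizers are normalized to have minimum $0$. Let $\w^*$ solve (\ref{eq:gdro}), and write $\varepsilon_\phi(\w)=\max_jR_j(\w)-R^*$.

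\begin{assumption}\label{ass:domain}
The set $\W\subset\R^d$ is nonempty, compact and convex, and $\nu_w\le D^2$ on $\W$.
\end{assumption}
\begin{assumption}\label{ass:loss}
Every $R_j$ is convex on $\W$. For all $\w\in\W$ we have $\E_{\z\sim\mathcal P_j}[\nabla\ell(\w;\z)]=\nabla R_j(\w)$, and $\ell(\w;\z)\in[0,1]$ and $\|\nabla\ell(\w;\z)\|_2\le G$ for all $\z$.
\end{assumption}
In particular, each $R_j$ is $G$-Lipschitz and $\varepsilon_\phi\le1$.

\textbf{Communication network.}
Messages travel on an undirected graph with self-loops. The mixing matrix $P$ is positive on the edges and zero elsewhere. Only the corollaries need the next assumption.
\begin{assumption}\label{ass:graph}
The graph is connected, $P=P^\top$, and $P\one=\one$.
\end{assumption}
Let $\lambda_\star<1$ be the largest absolute eigenvalue of $P$ on $\one^\perp$. Put $\rho=1-\lambda_\star$ and $\beta=\|I-P\|_2\le2$.

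\textbf{Consensus routine.}
A routine $\A_c$ receives one vector from each worker and returns to each an approximation of the average. It may carry auxiliary states between calls, which we omit from the notation. Appendix~\ref{app:consensus} describes AG and CG.

\textbf{Local computation.}
In round $t$ of either algorithm, worker $j$ holds a model $\w_t^{(j)}\in\W$ and a weight $\hat q_{t,j}\ge0$, both determined by earlier rounds. It draws a fresh sample $\z_t^{(j)}\sim\mathcal P_j$. Set
\[
\g_{w,t}^{(j)}=\hat q_{t,j}\nabla\ell(\w_t^{(j)};\z_t^{(j)}),\qquad
\ell_{t,j}=\ell(\w_t^{(j)};\z_t^{(j)}),\qquad r_{t,j}=R_j(\w_t^{(j)}).
\]
We collect the scalars into $\hat\q_t,\lb_t,\rb_t\in\R^m$ and let $\g_t=\sum_j\g_{w,t}^{(j)}$. Expectation given the earlier rounds, including any randomness in their consensus calls, is denoted by $\E_t$. Thus $\E_t[\lb_t]=\rb_t$. Worker $i$ outputs $\wb_T^{(i)}=T^{-1}\sum_{t=1}^T\w_t^{(i)}$.

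\section{Semi-decentralized GDRO}
We first introduce the potential, and then state what it gives when a server supplies the weights.

\subsection{Potential Function}
Fix $\alpha=\sqrt2D/(G\sqrt T)$ and $\eta=\sqrt{2(\ln m)/T}$. Define the regularized maxima
\[
f_w(\x)=\max_{\w\in\W}\Big\{\inner{\x}{\w}-\frac{\nu_w(\w)}{\alpha}\Big\},\qquad
f_q(\x)=\max_{\q\in\Delta_m}\Big\{\inner{\x}{\q}-\frac{\nu_q(\q)}{\eta}\Big\},
\]
and call their maximizers $\pi_w(\x)$ and $\pi_q(\x)$. Explicitly, $\pi_q(\x)_j=e^{\eta x_j}/\sum_ke^{\eta x_k}$, which is unchanged if a multiple of $\one$ is added to $\x$. From the sums
\[
\Xb_t=\sum_{s\le t}\g_s,\qquad \Sv_t=\sum_{s\le t}\lb_s,\qquad \Nb_t=\sum_{s\le t}(\rb_s-\lb_s)
\]
we form the potential
\begin{equation}\label{eq:potential}
\Phi_t=\inner{\Xb_t}{\w^*}+f_w(-\Xb_t)+f_q(\Sv_t)+f_q(\Nb_t),\qquad \Phi_0=0.
\end{equation}
A worker who knew the sums exactly would use the model $\ub_t=\pi_w(-\Xb_{t-1})$ and the weights $\p_t=\pi_q(\Sv_{t-1})$. The network enters the analysis only through
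\[
a_t=\max_{j}\|\w_t^{(j)}-\ub_t\|_2,\qquad b_t=\|\hat\q_t-\p_t\|_1 .
\]

\textbf{Analysis of $\Phi_t$.}
To see the idea, suppose that $a_t=b_t=0$. The first-order part of $\Phi_t-\Phi_{t-1}$ then has conditional mean
\[
\sum_jp_{t,j}\big(R_j(\ub_t)+\inner{\nabla R_j(\ub_t)}{\w^*-\ub_t}\big)\le\sum_jp_{t,j}R_j(\w^*)\le R^*.
\]
On the other hand, up to the ranges of the scaled regularizers, $\Phi_T$ dominates every coordinate of $\Sv_T+\Nb_T=\sum_t\rb_t$. So all cumulative risks are at most about $TR^*$. Appendix~\ref{app:main} carries out this computation with $a_t$ and $b_t$ included.

\subsection{Framework and Instantiation}
The algorithm \textsc{GDRO-SemiDec} of \citet{bai26} starts from $\Fb_0^{(i)}=\mathbf 0$ and $\Lb_0=\mathbf 0$. The workers run (\ref{eq:primal}) and the server runs (\ref{eq:server}):
\begin{align}
\w_t^{(i)}&=\argmin_{\w\in\W}\big\{\inner{\eta_w\Fb_{t-1}^{(i)}}{\w}+\nu_w(\w)\big\},&
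\{\Fb_t^{(i)}\}_i&=\A_c\big(\{\Fb_{t-1}^{(i)}+\g_{w,t}^{(i)}\}_i\big),\label{eq:primal}\\
\hat\q_t&=\argmin_{\q\in\Delta_m}\big\{\inner{\eta_q\Lb_{t-1}}{\q}+\nu_q(\q)\big\},&
\Lb_t&=\Lb_{t-1}+\one-\lb_t.\label{eq:server}
\end{align}
Write $\bar\Fb_t=m^{-1}\sum_i\Fb_t^{(i)}$.

\begin{theorem}\label{thm:semi}
Let Assumptions~\ref{ass:domain} and~\ref{ass:loss} hold, and take $\eta_w=m\alpha$ and $\eta_q=\eta$. If $m\bar\Fb_t=\Xb_t$ and $\E[\max_i\|\Fb_t^{(i)}-\bar\Fb_t\|_2]\le\varepsilon_c$ for all $t\in[T]$, then \textsc{GDRO-SemiDec} satisfies
\[
\E\Big[\max_{i\in[m]}\varepsilon_\phi(\wb_T^{(i)})\Big]\le\sqrt{\frac{8\ln m}{T}}+\sqrt{\frac2T}\,DG+\frac{3\sqrt2\,mD}{\sqrt T}\,\varepsilon_c .
\]
\end{theorem}
\noindent\textbf{Remark.}
This implies Theorem~1 of \citet{bai26}, which has $4$ and $7$ in place of $\sqrt8$ and $3$, and treats one worker at a time.

The round counts $L(K)$ in the next result are defined in Appendix~\ref{app:consensus}. For $K$ polynomial in $m$, they are $O((\log m)/\sqrt\rho)$ for AG and $O((\log m)/(\delta\rho^2))$ for CG with compression parameter $\delta$.

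\begin{corollary}\label{cor:semi}
Let Assumptions~\ref{ass:domain}--\ref{ass:graph} hold, with the step sizes of Theorem~\ref{thm:semi}. If $\A_c$ is AG (with $P\succeq0$) or CG, run for at least $L(m/\sqrt{\ln m})$ rounds per call, then
$\E[\max_i\varepsilon_\phi(\wb_T^{(i)})]\le(6DG+3)\sqrt{(\ln m)/T}$.
\end{corollary}

\section{Decentralized GDRO}
Without a server, each worker computes its weight from its own estimate of the cumulative losses.

\subsection{Potential Function}
The potential (\ref{eq:potential}) needs no change. The vector $\hat\q_t$ may now leave the simplex, but the one-round estimate uses only its nonnegativity and its distance $b_t$ from $\p_t$. Hence the only additional work for Dec is to bound $b_t$.

\subsection{Framework and Instantiation}
The algorithm \textsc{GDRO-Dec} of \citet{bai26} keeps (\ref{eq:primal}), with a routine $\A_{c,w}$. Starting from $\Lb_0^{(i)}=\mathbf 0$, it replaces (\ref{eq:server}) by
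\begin{equation}\label{eq:dual}
\begin{gathered}
\q_t^{(i)}=\argmin_{\q\in\Delta_m}\big\{\inner{\eta_q\Lb_{t-1}^{(i)}}{\q}+\nu_q(\q)\big\},\qquad \hat q_{t,i}=q_{t,i}^{(i)},\\
\{\Lb_t^{(i)}\}_i=\A_{c,q}\big(\{\Lb_{t-1}^{(i)}+(1-\ell_{t,i})\mathbf e_i\}_i\big),
\end{gathered}
\end{equation}
where $\mathbf e_i$ is the $i$th coordinate vector. Write $\bar\Lb_t=m^{-1}\sum_i\Lb_t^{(i)}$.

\begin{theorem}\label{thm:dec}
Let Assumptions~\ref{ass:domain} and~\ref{ass:loss} hold, and take $\eta_w=m\alpha$ and $\eta_q=m\eta$. Suppose that for all $t\in[T]$ we have $m\bar\Fb_t=\Xb_t$, $m\bar\Lb_t=t\one-\Sv_t$, and
\[
\E\big[\max_i\|\Fb_t^{(i)}-\bar\Fb_t\|_2^2\big]\le\varepsilon_{c,w}^2,\qquad
\E\big[\max_i\|\Lb_t^{(i)}-\bar\Lb_t\|_2^2\big]\le\varepsilon_{c,q}^2 .
\]
Then, with $\xi=m^2\eta\,\varepsilon_{c,q}$, \textsc{GDRO-Dec} satisfies
\begin{equation}\label{eq:dec}
\E\Big[\max_{i\in[m]}\varepsilon_\phi(\wb_T^{(i)})\Big]\le\sqrt{\frac{8\ln m}{T}}+\frac{DG}{\sqrt{2T}}\big(1+(1+\xi)^2\big)+(3+\xi)\frac{\sqrt2\,mD}{\sqrt T}\,\varepsilon_{c,w}+\xi .
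\end{equation}
If $\max_i\|\Lb_t^{(i)}-\bar\Lb_t\|_\infty\le\varepsilon_{c,q}$ almost surely for all $t$, then (\ref{eq:dec}) also holds with $\xi=4m\eta\,\varepsilon_{c,q}$.
\end{theorem}
\noindent\textbf{Remark.}
Theorem~2 of \citet{bai26} is stated with $C_1=(1+\xi)^2$, $C_2=m(1+\xi)\varepsilon_{c,w}$ and $C_3=\sqrt T\xi$, where $\xi=m^2\eta\,\varepsilon_{c,q}$. It follows because the right side of (\ref{eq:dec}) is at most
\[
\big(\sqrt{8\ln m}+\sqrt2DG\,C_1+3\sqrt2D\,C_2+C_3\big)/\sqrt T .
\]
The explicit bound in their proof has $4$, $7+3\xi$ and $(4+m^{-1/2})\xi$ where (\ref{eq:dec}) has $\sqrt8$, $3+\xi$ and the final $\xi$.

\begin{corollary}\label{cor:dec}
Let Assumptions~\ref{ass:domain}--\ref{ass:graph} hold, with the step sizes of Theorem~\ref{thm:dec}. Let each of $\A_{c,w}$ and $\A_{c,q}$ be AG (with $P\succeq0$) or CG, run for at least $L(m/\sqrt{\ln m})$ and $L(m^{5/2})$ rounds per call, respectively. Then
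$\E[\max_i\varepsilon_\phi(\wb_T^{(i)})]\le(9DG+5)\sqrt{(\ln m)/T}$.
\end{corollary}

\section{Discussion of Theoretical Guarantees}
We compare the two analyses first by what they use and then by what they give.

First, \citet{bai26} measure worker $i$'s model against all risks under worker $i$'s weights, although the algorithm evaluates $R_j$ only at worker $j$'s model and weights it only by $\hat q_{t,j}$. Their decompositions repair this mismatch. The potential is built from the points actually evaluated, so there is nothing to repair. Their proofs also import five results: a general FTRL regret bound, a local-norm bound for the entropy, Lipschitz continuity of the FTRL map, the Hoeffding--Azuma inequality, and a conversion of tail bounds into expectations. Lemma~\ref{lem:smooth} takes the place of all five. Its first inequality treats the primal update, the dual update and the noise alike, and its second is the Lipschitz property.

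Second, the round counts chosen by \citet{bai26} meet the requirements of Corollaries~\ref{cor:semi} and~\ref{cor:dec}, so their Corollaries~1--4 follow. In SemiDec, the factors $8\sqrt2DG+4$ for AG and $15\sqrt2DG+4$ for CG both become $6DG+3$. In Dec, $32DG+9\sqrt2$ and $61DG+9\sqrt2$ both become $9DG+5$. The orders of the rate and of the communication cost are unchanged.

\section{Conclusion}
We have proved the per-worker guarantees for GDRO in SemiDec and Dec from one potential. Its increments are controlled by smoothness and the tangent inequality, and its final value bounds all local outputs at once. The two settings differ only in whether the weight error $b_t$ is zero.

\appendix
\section{Consensus Routine Instantiations}\label{app:consensus}
This appendix is needed only for the corollaries. The workers' vectors are the columns of a matrix $Y$, and the parameters are those used by \citet{bai26}.

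\subsection{Accelerated Gossip}
Assume $P\succeq0$ and let $\theta=1/(1+\sqrt{1-\lambda_\star^2})$. With $L$ rounds, AG \citep{liu11} sets $Y_0=Y_1=Y$, iterates $Y_{k+1}=(1+\theta)Y_kP-\theta Y_{k-1}$, and returns $Y_{L+1}$. For this routine, let
\[
L(K)=\bigg\lceil\frac{\ln(14(K+1)^2)}{(2-\sqrt2)\sqrt\rho}\bigg\rceil .
\]

\subsection{Choco-gossip}
Let $\mathcal C$ be a compressor with $\E\|\mathcal C(\x)-\x\|_2^2\le(1-\delta)\|\x\|_2^2$ for all $\x$, where $\delta\in(0,1]$. It acts on each column with fresh randomness. CG \citep{koloskova19} keeps an auxiliary matrix $\hat Y$ between calls, and one round is
\[
\hat Y^+=\hat Y+\mathcal C(Y-\hat Y),\qquad Y^+=Y+\gamma\hat Y^+(P-I).
\]
For this routine, let
\[
\gamma=\frac{\rho\delta}{16\rho+\rho^2+4\beta^2+2\rho\beta^2-8\rho\delta}\in\Big[\frac{\rho\delta}{41},\frac18\Big],\qquad
L(K)=\bigg\lceil\frac{2\ln(K^2+2)}{\gamma\rho}\bigg\rceil .
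\]
Since $P\one=\one$, both routines preserve the sum $Y\one$ of the workers' vectors.

\section{Analysis}
\subsection{Useful Lemmas}
The theorems rest on the following standard fact \citep{nesterov09}, proved in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lem:smooth}
Let $\nu$ be real-valued, closed and $1$-strongly convex for a norm $\|\cdot\|$ on a nonempty compact convex set $\mathcal K$, and let $c>0$. Let $f(\x)=\max_{\vb\in\mathcal K}\{\inner{\x}{\vb}-\nu(\vb)/c\}$, with maximizer $\pi(\x)$. Then, for all $\x$ and $\g$,
\[
f(\x+\g)\le f(\x)+\inner{\g}{\pi(\x)}+\frac c2\|\g\|_*^2,\qquad
\|\pi(\x+\g)-\pi(\x)\|\le c\|\g\|_* .
\]
\end{lemma}
The lemma applies to $f_w$ with the Euclidean norm. It applies to $f_q$ with $\|\cdot\|_1$ and dual norm $\|\cdot\|_\infty$. Indeed, at positive $\q\in\Delta_m$ the Hessian form of $\nu_q$ is $\sum_jh_j^2/q_j\ge\|\h\|_1^2$ by Cauchy--Schwarz, and $\nu_q$ is continuous on $\Delta_m$.

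The second lemma serves only the corollaries. For a random scalar or matrix $Z$, write $\rms{Z}=(\E\|Z\|_F^2)^{1/2}$. Let $J=I-\one\one^\top/m$, so that the columns of $YJ$ are the deviations from the average.

\begin{lemma}\label{lem:gossip}
Let Assumption~\ref{ass:graph} hold and let $K>0$. Starting from zero states, repeatedly add an input $H_t$ with $\rms{H_t}\le Q$ to $Y$, and then run AG or CG for at least $L(K)$ rounds. Each input may depend on all earlier calls. Then $\rms{YJ}\le Q/K$ after every call.
\end{lemma}

\subsection{The Proof of Theorems~\ref{thm:semi} and~\ref{thm:dec}}\label{app:main}
\textbf{The potential grows by about $R^*$ per round.}
We have $\|\g_t\|_2\le G\|\hat\q_t\|_1\le G(1+b_t)$, $\|\lb_t\|_\infty\le1$ and $\|\rb_t-\lb_t\|_\infty\le1$. Applying Lemma~\ref{lem:smooth} to the three maxima in (\ref{eq:potential}) gives
\[
\Phi_t-\Phi_{t-1}\le\inner{\g_t}{\w^*-\ub_t}+\inner{\lb_t}{\p_t}+\inner{\rb_t-\lb_t}{\pi_q(\Nb_{t-1})}+\frac{\alpha G^2}{2}(1+b_t)^2+\eta .
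\]
The quantities $\ub_t,\p_t,\hat\q_t,\rb_t,\Nb_{t-1},a_t,b_t$ are determined by earlier rounds. Under $\E_t$, the third term therefore vanishes and the second becomes $\inner{\rb_t}{\p_t}$. For the first, convexity of $R_j$ and $R_j(\w^*)\le R^*$ give
\begin{align*}
\E_t\inner{\g_t}{\w^*-\ub_t}
&=\sum_j\hat q_{t,j}\inner{\nabla R_j(\w_t^{(j)})}{(\w^*-\w_t^{(j)})+(\w_t^{(j)}-\ub_t)}\\
&\le\sum_j\hat q_{t,j}(R^*-r_{t,j}+Ga_t)
\;\le\;R^*-\inner{\rb_t}{\p_t}+b_t+Ga_t(1+b_t).
\end{align*}
The last step replaces $\hat\q_t$ by $\p_t\in\Delta_m$ and uses $|R^*-r_{t,j}|\le1$. The terms $\inner{\rb_t}{\p_t}$ cancel, leaving
\begin{equation}\label{eq:drift}
\E_t[\Phi_t-\Phi_{t-1}]\le R^*+b_t+Ga_t(1+b_t)+\frac{\alpha G^2}{2}(1+b_t)^2+\eta .
\end{equation}

\textbf{The potential bounds every output.}
Fix $i,k\in[m]$. Testing $f_w$ at $\w^*$ and both copies of $f_q$ at $\mathbf e_k$ gives $\Phi_T\ge\sum_tr_{t,k}-D^2/\alpha-2(\ln m)/\eta$. Since $R_k$ is convex and $G$-Lipschitz, and $\|\w_t^{(i)}-\w_t^{(k)}\|_2\le2a_t$,
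\[
T\,R_k(\wb_T^{(i)})\le\sum_{t=1}^T(r_{t,k}+2Ga_t)\le\Phi_T+\frac{D^2}{\alpha}+\frac{2\ln m}{\eta}+2G\sum_{t=1}^Ta_t .
\]
The right side depends on neither $i$ nor $k$. Maximize over both, take expectations, and sum (\ref{eq:drift}) over $t$. As $D^2/(\alpha T)=\alpha G^2/2=DG/\sqrt{2T}$ and $2(\ln m)/(\eta T)=\eta$, we obtain
\begin{equation}\label{eq:master}
\E\Big[\max_i\varepsilon_\phi(\wb_T^{(i)})\Big]\le2\eta+\frac1T\sum_{t=1}^T\E\Big[\frac{DG}{\sqrt{2T}}\big(1+(1+b_t)^2\big)+Ga_t(3+b_t)+b_t\Big].
\end{equation}

\textbf{Substituting the consensus errors.}
In both algorithms, $\w_t^{(j)}=\pi_w(-m\Fb_{t-1}^{(j)})$ and $\ub_t=\pi_w(-m\bar\Fb_{t-1})$. Lemma~\ref{lem:smooth} gives
\[
a_t\le m\alpha\max_j\|\Fb_{t-1}^{(j)}-\bar\Fb_{t-1}\|_2 ,
\]
and all consensus errors vanish at time $0$. In SemiDec, $\hat\q_t=\pi_q(\Sv_{t-1}-(t-1)\one)=\p_t$. Thus $b_t=0$ and $\E[a_t]\le m\alpha\varepsilon_c$, and (\ref{eq:master}) proves Theorem~\ref{thm:semi}.

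In Dec, $\q_t^{(j)}=\pi_q(-m\Lb_{t-1}^{(j)})$ and $\p_t=\pi_q(-m\bar\Lb_{t-1})$. Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:b}
b_t=\sum_j|q_{t,j}^{(j)}-p_{t,j}|\le m^2\eta\max_j\|\Lb_{t-1}^{(j)}-\bar\Lb_{t-1}\|_\infty .
\end{equation}
Hence $\E[b_t^2]\le\xi^2$ and $\E[a_t^2]\le(m\alpha\varepsilon_{c,w})^2$. By Cauchy--Schwarz, we may replace $b_t$ by $\xi$ and $a_t$ by $m\alpha\varepsilon_{c,w}$ in (\ref{eq:master}), which proves (\ref{eq:dec}).

For the last assertion of Theorem~\ref{thm:dec}, let $\xi=4m\eta\,\varepsilon_{c,q}$. We may assume $\xi\le1$, since $\varepsilon_\phi\le1$. The formula for $\pi_q$ shows that $e^{-\xi/2}\le q_{t,j}^{(j)}/p_{t,j}\le e^{\xi/2}$. So $b_t\le e^{\xi/2}-1\le\xi$, and the same substitution applies. \qed

\subsection{The Proof of Corollaries~\ref{cor:semi} and~\ref{cor:dec}}
Both routines preserve sums, so the identities for $\bar\Fb_t$ and $\bar\Lb_t$ hold. Put $\sigma=\sqrt{(\ln m)/T}$, and note that $1/\sqrt{2T}\le0.85\,\sigma$ because $m\ge2$.

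In SemiDec, the inputs have Frobenius norm at most $G$. Lemma~\ref{lem:gossip} allows $\varepsilon_c=G\sqrt{\ln m}/m$, and Theorem~\ref{thm:semi} gives the bound $(\sqrt8+(1.7+3\sqrt2)DG)\sigma\le(6DG+3)\sigma$.

In Dec, the dual inputs have Frobenius norm at most $\sqrt m$. Lemma~\ref{lem:gossip} allows $\varepsilon_{c,q}=m^{-2}$, so $\xi=\sqrt2\sigma$. If $\xi>1/3$, then $5\sigma>1$ and the claim is trivial. Otherwise $\rms{b_t}\le1/3$ by (\ref{eq:b}). The primal inputs have norm at most $G(1+b_t)$, so Lemma~\ref{lem:gossip} allows $\varepsilon_{c,w}=\frac43G\sqrt{\ln m}/m$. The right side of (\ref{eq:dec}) is then at most
\[
\Big(3\sqrt2+\big(0.85\cdot\tfrac{25}{9}+\tfrac{40}{9}\sqrt2\big)DG\Big)\sigma\le(9DG+5)\sigma .\tag*{\qedsymbol}
\]

\subsection{The Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}
The function $\vb\mapsto\inner{\x}{\vb}-\nu(\vb)/c$ is $(1/c)$-strongly concave and is maximized at $\pi(\x)$. Its value at any $\vb\in\mathcal K$ is therefore at most $f(\x)-\|\vb-\pi(\x)\|^2/(2c)$. Take $\vb=\pi(\x+\g)$, write $\h=\vb-\pi(\x)$, and add $\inner{\g}{\vb}$ to get
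\[
f(\x+\g)\le f(\x)+\inner{\g}{\pi(\x)}+\inner{\g}{\h}-\frac{\|\h\|^2}{2c}.
\]
The last two terms total at most $c\|\g\|_*^2/2$, which proves the first claim. Exchanging $\x$ and $\x+\g$ gives $f(\x)\le f(\x+\g)-\inner{\g}{\pi(\x)}-\|\h\|^2/(2c)$. Adding the two inequalities yields $\|\h\|^2\le c\inner{\g}{\h}\le c\|\g\|_*\|\h\|$, which proves the second. \qed

\subsection{The Proof of Lemma~\ref{lem:gossip}}
Contraction estimates of this kind are due to \citet{ye23} for AG, and to \citet{koloskova19} and, for nonzero auxiliary states, \citet{zhou26} for CG. The recursion over calls follows \citet{bai26}. We verify directly the versions we need.

Define the size of a state as $A=\rms{YJ}$ for AG, and as $(A^2+B^2)^{1/2}$ with $B=\rms{Y-\hat Y}$ for CG. Adding an input increases the size by at most $2Q$. We show that a call multiplies it by at most $1/(2K+1)$. The lemma then follows by induction, since $(Q/K+2Q)/(2K+1)=Q/K$.

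\textbf{AG.}
Let $\vb\perp\one$ be an eigenvector of $P$ with eigenvalue $\lambda\in[0,\lambda_\star]$, and put $\tau=(1+\theta)\lambda$. Then $Y_k\vb=y_kY\vb$, where $y_0=y_1=1$ and $y_{k+1}=\tau y_k-\theta y_{k-1}$. By this recurrence, $V_k=y_{k+1}^2-\tau y_{k+1}y_k+\theta y_k^2$ satisfies $V_k=\theta V_{k-1}$, and $V_0=(1+\theta)(1-\lambda)\le2(1-\lambda^2)$. With $s=\sqrt{1-\lambda_\star^2}$, we have
\[
\frac{\tau^2}{4\theta}=\lambda^2\Big(1+\frac{\theta s^2}{4}\Big)\le\lambda^2+\frac{1-\lambda^2}{4}.
\]
Completing the square gives $V_L\ge(1-\tau^2/(4\theta))y_{L+1}^2\ge\frac34(1-\lambda^2)y_{L+1}^2$, so $y_{L+1}^2\le\frac83\theta^L$. Since $\sqrt\rho\le s\le1$, we also have $\theta\le2^{-s}\le e^{-(2-\sqrt2)\sqrt\rho}$. For $L\ge L(K)$, this gives $y_{L+1}^2\le8/(42(K+1)^2)\le(2K+1)^{-2}$. Summing over an orthonormal eigenbasis of $\one^\perp$ proves the claim.

\textbf{CG.}
Let $U=\hat Y^+-Y$, so that $\rms{U}\le\sqrt{1-\delta}\,B\le(1-\delta/2)B$. One round gives
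\[
Y^+J=YJ\big(I+\gamma(P-I)\big)+\gamma U(P-I),\qquad
Y^+-\hat Y^+=\gamma(YJ+U)(P-I)-U .
\]
By the triangle inequality, entrywise,
\[
\begin{pmatrix}A^+\\B^+\end{pmatrix}\le M\begin{pmatrix}A\\B\end{pmatrix},\qquad
M=\begin{pmatrix}1-\gamma\rho&\gamma\beta\\ \gamma\beta&1-\delta/2+\gamma\beta\end{pmatrix}.
\]
The matrix $(1-\gamma\rho/2)I-M$ has a positive first entry and determinant $\frac\gamma4\big(\rho\delta-\gamma(2\rho\beta+\rho^2+4\beta^2)\big)$. The determinant is nonnegative by the choice of $\gamma$, because $2\rho\beta\le4\rho\le16\rho-8\rho\delta$. This matrix is therefore positive semidefinite. As $M$ is symmetric with nonnegative entries, $\|M\|_2\le1-\gamma\rho/2$. Hence $L\ge L(K)$ rounds multiply the size by at most $e^{-\gamma\rho L/2}\le1/(K^2+2)\le1/(2K+1)$. \qed

\end{document}
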